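# Variable selection under unknown measurement error: Guarantees for correlated designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study support recovery in sparse linear regression when the $p$ covariates are measured with errors of unknown and unequal variances, and neither replicates nor external instruments are available. The existing noise-oblivious guarantee requires an isotropic design. We give a polynomial-time algorithm for every design of bounded operator norm in which each covariate is better correlated with its own measurement than with any other. For all but a small fraction of the supports of size $s=\tilde O(\sqrt p)$, it selects no irrelevant variable and finds every coefficient of relative size $\tilde\Omega(\sqrt{s/n})$ from $n$ samples. The errors need not be small and the coefficients need not be identifiable. We also show that the restrictions are needed. Recovery is impossible at any sample size for worst-case supports, for random supports with $s\gg\sqrt p$, and without the condition on correlations. Finally, not knowing the variances can raise the sample complexity by a power of $s$.

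## 1 Introduction

In sparse regression with measurement error, we receive $n$ independent copies of a pair $(z,y)\in\mathbb R^p\times\mathbb R$ generated by

$$y=\langle x,\beta^*\rangle+\xi,\qquad z=x+w. \tag{1}$$

The covariates $x$, the error $w$ and the noise $\xi$ are hidden, and $\beta^*$ has at most $s$ nonzero entries. The goal is to find the support $S$ of $\beta^*$.

Let $\Sigma$, $D$ and $\Gamma=\Sigma+D$ be the covariances of $x$, $w$ and $z$. Regressing $y$ on $z$ estimates $\beta^*-\Gamma^{-1}D\beta^*$. When $\Sigma$ and $D$ are diagonal, this vector has the correct support. When the covariates are correlated it generally does not, because an irrelevant measurement helps to denoise a relevant one. More data only makes such false discoveries more certain.

The usual remedy is to subtract $D$ from the sample covariance. Loh and Wainwright (2012) left open what can be done when $D$ is unknown and there are no replicates. Chen and Caramanis (2013) solved the support recovery problem for isotropic designs. As Rudelson and Zhou (2017) observe, the available theory does not allow an unknown $D$ together with general dependence among the covariates. That is the case we treat.

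### 1.1 Related Work

The corrected Lasso (Loh and Wainwright, 2012), CoCoLasso (Datta and Zou, 2017) and the conic estimator of Belloni, Rosenbaum and Tsybakov (2017) all require $D$ or a consistent estimate of it. Rudelson and Zhou (2017) assume a common error level and a known trace for $\Sigma$. The matrix uncertainty selector (Rosenbaum and Tsybakov, 2010) needs only a bound on the errors, but its error bound does not vanish unless the errors do. Sørensen, Frigessi and Thoresen (2015) show that sign consistency of the uncorrected Lasso rests on a restrictive relation between $\Sigma$ and $D$.

The closest result is that of Chen and Caramanis (2013). For isotropic $x$ and $w$, their matching pursuit recovers every support without knowing the error level, provided the nonzero coefficients are at least of order $(1+\|\beta^*\|_2)\sqrt{\log p/n}$.

We use several known ideas. Sparsity has been used to find instruments by Kang et al. (2016) and Tang, Kong and Wang (2023). Random supports are a standard way to avoid worst-case conditions on a design (Candès and Plan, 2009; Jin, Zhang and Zhang, 2014). Alternating a hard threshold with a refit, under a geometrically shrinking error bound, is used in dictionary learning (Agarwal et al., 2014; Chatterji and Bartlett, 2017). Our instrument sets are volumetric spanners (Hazan, Karnin and Meka, 2014), found by the local search of Bhaskara, Mahabadi and Vakilian (2023). Adding noise to control adaptive choices comes from adaptive data analysis (Dwork et al., 2015).

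### 1.2 Contributions

Our main contribution is a support recovery guarantee for correlated designs with unknown error variances. It assumes no sparsity, decay or factor structure in $\Sigma$, and no lower bound on the strength of any instrument. In particular, it applies when the values of the coefficients cannot be learned at all. Once the support is found, the coefficients are estimated at a root-$n$ rate under a condition that is necessary even if $S$ is given.

We show that $\sqrt p$ is the exact sparsity limit for this problem, up to logarithmic factors. There is no such limit when $D$ is known.

Our sample size exceeds that of Chen and Caramanis by a factor of $s$, up to logarithms. We remove this factor when the coefficients are of comparable size. We also prove that a factor of about $s^{2/3}$ is unavoidable in general when $s$ is near $\sqrt p$. The exact exponent remains open.

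### 1.3 Organization

Section 2 describes the algorithm. Section 3 gives the assumptions and results, and Section 4 proves the main theorem. The supporting lemmas, the remaining upper bounds and the lower bounds are proved in the appendices.

**Notation.** We write $e_j$ for the standard basis vectors and $\|v\|_{(m)}$ for the Euclidean norm of the $m$ entries of $v$ that are largest in magnitude. Subscripts by sets denote subvectors and submatrices. We put $\|V\|_{\psi_2}=\inf\{t:\mathbb Ee^{V^2/t^2}\le2\}$. The sample average is $\hat{\mathbb E}$, and $\hat\Gamma=\hat{\mathbb E}[zz^\top]$, $\hat c=\hat{\mathbb E}[zy]$. The letters $c$ and $C$ denote universal constants that may change between lines. They do not depend on the large universal constant $C_0$ introduced below.

## 2 Algorithm

The algorithm maintains a set $T$ of selected variables. It alternates between removing their contribution from $\hat c$ and thresholding what is left.

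> **Algorithm 1: Alternating calibration and selection**
>
> **Input:** the samples, a sparsity bound $s$, radii $R_1,\dots,R_N$ and a dither level $\nu$.
>
> Set $T=\emptyset$. For $t=1,\dots,N$, as long as $|T|\le s$:
>
> 1. Compute an instrument set $J\subseteq T^c$ by applying Lemma 1 to $\hat\Gamma_{T^c,T}$.
> 2. Choose $\beta$ supported on $T$ to minimize $\|\hat c-\hat\Gamma\beta\|_T$, defined in (2). Set $r=(\hat c-\hat\Gamma\beta)_{T^c}$.
> 3. Draw fresh independent $G_i\sim N(0,1)$. Add to $T$ every $i\notin T$ with $|r_i+\nu R_tG_i|\ge R_t$, and record the sign of $r_i+\nu R_tG_i$.
>
> **Output:** $\hat S=T$ and the recorded signs.

The parameters depend on a failure probability $\rho\in(0,1/2)$ and on the bounds $\Lambda,\gamma,\tau$ of Section 3.1. Put

$$L=\log\frac{np}{\rho},\qquad Q=\frac{C_0\Lambda L^2}{\rho\gamma^4}.$$

1. *Radii:* $R_t=(1-\gamma/8)^{t-1}\tau$.
2. *Number of rounds:* $N$ is the number of $t\ge1$ with $R_t\ge R_{\min}:=\frac{\gamma}{4}Q\tau\sqrt{s/n}$.
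3. *Dither:* $\nu=\gamma/(32\sqrt L)$.

### 2.1 Calibration Step

The contribution of the selected variables to $\mathbb E[zy]$ is $\Sigma_{\cdot,T}\beta^*_T$. Outside $T$ it equals $\Gamma_{T^c,T}\beta^*_T$, which does not involve $D$. The unselected variables can therefore serve as instruments. These instruments may be too weak to determine $\beta^*_T$, but we only need the fitted values to be uniformly accurate. The next lemma provides this without any dependence on a condition number.

**Lemma 1.** *Given a matrix $V$ with at most $p$ rows and at most $s$ columns, one can deterministically find, in $O(ps^3\log 2s)$ arithmetic operations, a set $J$ of at most $2s$ rows such that $\|f\|_\infty\le2\|f_J\|_2$ for all $f$ in the column space of $V$.*

With $J$ the set obtained from $\hat\Gamma_{T^c,T}$, define

$$\|f\|_T^2=\sum_{i\in J}f_i^2+\frac sp\sum_{i\notin T}f_i^2. \tag{2}$$

The first sum controls the largest error in the fitted values. The second controls their total error on $s$ random coordinates.

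### 2.2 Selection Step

Calibration can fail if an undiscovered relevant variable is correlated with the instruments. For a fixed $T$ and a random support this is unlikely. However, $T$ is chosen from the data, and a union bound over all subsets of $S$ is far too costly.

The dither solves this problem. It makes the whole run close in total variation to a process in which the relevant variables are discovered independently of one another.

## 3 Main Results and Assumptions

### 3.1 Assumptions

**Assumptions on the design**

**(A1) Uncorrelated errors.** *The variables $x,w,\xi$ are centered, $\mathbb E[xw^\top]=0$, $\mathbb E[z\xi]=0$, and $D$ is diagonal.*

Independence is not required. For example, suppose $z_j=B_jx_j^\circ$, where the multipliers $B_j$ are independent of one another and of $(x^\circ,\xi)$ and have unknown nonzero means. Taking $x_j=\mathbb E[B_j]x_j^\circ$ puts this in the form (1). This includes entries that are zeroed out or flipped at unknown, unequal rates.

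**(A2) Scale and tails.** *We have $\Gamma_{jj}\le1$ for all $j$. For some $\Lambda\ge1$ and every unit vector $v$, both $\|\langle x,v\rangle\|_{\psi_2}$ and $\|\langle z,v\rangle\|_{\psi_2}$ are at most $\sqrt\Lambda$. Also $\|\xi\|_{\psi_2}\le\sqrt\Lambda\,\sigma$.*

This implies $\|\Sigma\|_{op}\le\Lambda$ and $\|\Sigma e_j\|_2^2\le\Lambda\Sigma_{jj}\le\Lambda$. For Gaussian data it amounts to a bound on $\|\Gamma\|_{op}$.

**(A3) Margin.** *For some $\gamma>0$ and all $i\ne j$, $\ \Sigma_{jj}-|\Sigma_{ij}|\ge\gamma$.*

Since $\Sigma_{ij}=\mathbb E[z_ix_j]$, for standardized measurements this says that $z_j$ is the measurement most correlated with $x_j$. It gives $\Sigma_{jj}\ge\gamma$ and $|\Sigma_{ij}|\le(1-\gamma)\Sigma_{jj}$.

Large errors are allowed. For instance, let $a,q\in(0,1)$, let $\Gamma$ have unit diagonal and off-diagonal entries $aq^{|i-j|}$, and let the error variances be arbitrary numbers in $[0,1-a]$. Then (A3) holds with $\gamma=a(1-q)$.

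**Assumptions on $\beta^*$**

**(B1) Random support.** *An arbitrary $s\times p$ array of real numbers $(b_{kj})$ is fixed. Distinct positions $\pi_1,\dots,\pi_s\in[p]$ are drawn uniformly at random, independently of the samples of $(x,w,\xi)$. Writing $b_k=b_{k\pi_k}$, we set $\beta^*=\sum_kb_ke_{\pi_k}$.*

The array may depend on $\Sigma$ and $D$, and the signs need not be random. Zero entries are allowed, so $s$ is only an upper bound on $|S|$. We call the indices $k\in[s]$ *labels*.

**(B2) Known scale.** *A number $\tau>0$ is known with $\sigma+\|\beta^*\|_2\le\tau$ for every choice of the positions.*

### 3.2 Main Result

**Theorem 2.** *Under the assumptions of Section 3.1, let $s\le\sqrt p/Q$. With probability at least $1-\rho$, Algorithm 1 returns a set satisfying*

$$\Big\{j:|\beta^*_j|\ge Q\tau\sqrt{s/n}\Big\}\subseteq\hat S\subseteq S,$$

*and all the recorded signs are correct. It uses $O(nps+ps^3L^2/\gamma)$ arithmetic operations.*

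To estimate the coefficients, let $\hat\beta$ minimize $\|(\hat c-\hat\Gamma\beta)_{\hat S^c}\|_{(s)}$ over vectors supported on $\hat S$ with $\|\beta\|_2\le\tau$. This is a convex program. Define

$$\kappa(S)=\min_{\|v\|_2=1}\|\Sigma_{S^c,S}\,v\|_{(s)}.$$

**Corollary 3.** *In the setting of Theorem 2, suppose that every nonzero coefficient has magnitude at least $Q\tau\sqrt{s/n}$. With probability at least $1-\rho$, we have $\hat S=S$ and*

$$\|\hat\beta-\beta^*\|_2\le\frac{C\Lambda\tau}{\kappa(S)}\sqrt{\frac{sL}{n}}.$$

*If $\max_{i\ne j}|\Sigma_{ij}|\ge\kappa_0$ for every $j$, then $\kappa(S)\ge\kappa_0/2$ with probability at least $1-8\Lambda s^2/(\kappa_0^2p)$.*

So one correlated partner per variable gives the rate $\tau\sqrt{sL/n}$, which is the usual rate for known $D$. When $\kappa(S)=0$, the coefficients of a nondegenerate Gaussian model are not identifiable even given $S$ (Appendix B.1).

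When the coefficients have comparable sizes, calibration is unnecessary and fewer samples suffice. The rule in the next theorem is known in genetics as clumping (Purcell et al., 2007).

**Theorem 4.** *Under the assumptions of Section 3.1, suppose that the nonzero coefficients have magnitudes in $[m,M]$, where $M\le\tau$, and that*

$$sM/m\le\sqrt p/Q,\qquad m\ge Q\tau/\sqrt n.$$

*Put $\theta=\gamma^2m/(100ML)$. Scan the variables in decreasing order of $|\hat c_i|$. Accept $i$ if $|\hat c_i|\ge\gamma m/2$ and $|\hat\Gamma_{ij}|\le\theta/2$ for every $j$ accepted earlier. With probability at least $1-\rho$, the accepted set is $S$.*

### 3.3 Lower Bounds

An *instance* consists of a law for $(x,w,\xi)$ and an array $(b_{kj})$. All the instances below are Gaussian and satisfy (A1) and (A2) with $\Lambda=4$. They have $\Sigma\succeq I/6$, so $\beta^*$ would be identifiable if $D$ were known. The estimators may use unlimited computation.

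**Theorem 5.** *The following hold for every $n$ and every $p\ge C$.*

1. *There are two models satisfying (A3) with $\gamma=1/3$ that have different supports of size four and the same law of $(z,y)$.*
2. *If $C\sqrt p\le s\le p/2$, every estimator has $\mathbb P(\hat S\ne S)\ge1/3$ on some instance satisfying (B1) and (A3) with $\gamma=1/3$.*
3. *If $\gamma=0$ is allowed in (A3), every estimator has $\mathbb P(\hat S\neq S)\ge1/5$ on some instance satisfying (B1) with $s=1$.*

**Theorem 6.** *Let $C\le s\le\sqrt p$, and let $n$ be sufficiently large in terms of $p$. Every estimator has $\mathbb P(\hat S\ne S)\ge1/10$ on some instance that satisfies all the assumptions with $\gamma=1/3$ and $\tau=4$, and whose nonzero coefficients are at least*

$$c\,(s^4/p)^{1/6}\,n^{-1/2}.$$

With $D$ known and $n$ this large, thresholding $(\hat\Gamma-D)^{-1}\hat c$ finds all coefficients above $C\sqrt{\log p/n}$. For $s$ near $\sqrt p$, the threshold in Theorem 6 is about $s^{1/3}/\sqrt n$.

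## 4 Proof of Support Recovery

If $N=0$, then $Q\tau\sqrt{s/n}>\tau$ and the empty set satisfies Theorem 2. We may therefore assume $N\ge1$. The definition of $N$ then gives $n\ge sL$ and $N\le5L/\gamma$.

We take the positions $\pi_k$ to be independent and uniform, and count any collision as a failure. Conditioning on distinct positions recovers (B1) and can only lower the failure probability. Define

$$\mu_k=\Sigma_{\pi_k\pi_k}b_k,\qquad \eta=\frac{\Lambda s}{\sqrt p}\le\frac{\rho\gamma^4}{C_0L^2}.$$

The first lemma says that an irrelevant variable looks weaker than the strongest relevant one.

**Lemma 7.** *With probability at least $1-\rho/4$ the positions are distinct and, for every nonempty set of labels $K$ and every $i\notin\{\pi_k:k\in K\}$,*

$$\sum_{k\in K}|\Sigma_{i\pi_k}b_k|\le\Big(1-\frac{15\gamma}{16}\Big)\max_{k\in K}|\mu_k|.$$

Next put $\hat A=\hat{\mathbb E}[zx^\top]$ and $\hat u=\hat{\mathbb E}[z\xi]$, so that $\hat c=\hat A\beta^*+\hat u$. The triple $(\hat A,\hat\Gamma,\hat u)$ is independent of the positions.

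**Lemma 8.** *Let $\varepsilon=C\Lambda\sqrt{sL/n}$. With probability at least $1-\rho/4$, we have $\|\hat u\|_{(2s)}\le\varepsilon\sigma$ and, for all $s$-sparse $v$,*

$$\|(\hat A-\Sigma)v\|_{(2s)}\le\varepsilon\|v\|_2,\qquad\|(\hat\Gamma-\Gamma)v\|_{(2s)}\le\varepsilon\|v\|_2 .$$

From now on we condition on samples of $(x,w,\xi)$ for which these bounds hold. Our parameter choices give

$$\delta:=\frac\eta\gamma+\frac{\varepsilon\tau}{R_{\min}}\le\frac{C\rho\gamma^3}{C_0L^{3/2}}. \tag{3}$$

We compare the algorithm with a *reference process*. Let the $\zeta_{k,t}$ be independent $N(0,\nu^2)$ variables clipped to $[-\gamma/16,\gamma/16]$. The reference process selects label $k$ in the first round $t$ with $|\mu_k+R_t\zeta_{k,t}|\ge R_t$, and records the sign of this quantity. It selects nothing else.

Let $U_t$ be the set of labels it has not selected before round $t$, and put

$$T_t=\{\pi_k:k\notin U_t\},\qquad a_t=\sum_{k\in U_t}b_ke_{\pi_k}.$$

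Whether $k\in U_t$ depends only on $\pi_k$ and on the dithers of label $k$. Since $R_1=\tau$ and $(1+\gamma/16)R_{t-1}\le(1+\gamma/4)R_t$, we always have

$$|\mu_k|\le(1+\gamma/4)R_t\quad\text{and}\quad|b_k|\le2R_t/\gamma\qquad\text{for }k\in U_t. \tag{4}$$

The main technical lemma bounds the residual along the reference process.

**Lemma 9.** *Let $t\le N$, let $\Omega$ be the event that the positions are distinct, and let $r$ be the residual that Algorithm 1 would compute from $T=T_t$. Define*

$$E_t=\Big(\sum_{k\in U_t}(r_{\pi_k}-\mu_k)^2\Big)^{1/2},\qquad F_t=\max_{i\notin T_t}|r_i-(\Sigma a_t)_i|.$$

*Then $\mathbb E[\mathbf 1_\Omega(E_t^2+F_t^2)]\le C\delta^2R_t^2$.*

**Proof of Theorem 2.**

*Step 1: The reference process succeeds.* Its dithers are clipped, so it never selects a label with $b_k=0$, and its signs are correct. A label that survives round $N$ satisfies

$$|b_k|\le\frac{(1+\gamma/16)R_N}{\gamma}<\frac{17}{16}\cdot\frac87\cdot\frac{R_{\min}}\gamma<Q\tau\sqrt{s/n}.$$

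It therefore suffices to couple the algorithm with the reference process.

*Step 2: Coupling one round.* Fix positions for which Lemma 7 holds. Suppose that both processes enter round $t$ with the same set $T_t$. Note that $\mathbb P(|\nu G_i|>\gamma/16)\le2e^{-2L}$.

Consider a coordinate $i$ that is not one of the positions. If $F_t\le\gamma R_t/2$ and $|\nu G_i|\le\gamma/16$, then Lemma 7 and (4) give

$$|r_i+\nu R_tG_i|\le\Big[\Big(1-\frac{15\gamma}{16}\Big)\Big(1+\frac\gamma4\Big)+\frac\gamma2+\frac\gamma{16}\Big]R_t<R_t .$$

Thus $i$ is not selected.

At the positions of the labels in $U_t$, the algorithm thresholds a Gaussian vector with mean $(r_{\pi_k})$ and covariance $\nu^2R_t^2I$. Apart from clipping, the reference process does the same with mean $(\mu_k)$. By Pinsker's inequality, these Gaussians are within $E_t/(2\nu R_t)$ in total variation.

Hence round $t$ can be coupled so that the selections and signs disagree with probability at most

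$$\frac{E_t}{2\nu R_t}+\frac{2F_t}{\gamma R_t}+2pe^{-2L}. \tag{5}$$

*Step 3: Summing over rounds.* Use this coupling until the first disagreement, and run the two processes independently afterwards. Each process keeps its own law. Given the positions, the bound (5) is a function of the state of the reference process alone. The probability that the first disagreement occurs in round $t$ is therefore at most the expectation of (5) under the reference process.

By Lemma 9 and (3), the probability that the event of Lemma 7 holds and the processes ever disagree is at most

$$N\Big(\frac{C\delta}{\nu}+\frac{C\delta}\gamma+2pe^{-2L}\Big)\le\frac{CL^{3/2}\delta}{\gamma^2}+\frac{10L\rho^2}{\gamma p}\le\frac\rho2 .$$

The last inequality uses $p\ge Q^2$ and a large enough $C_0$. Adding the failure probabilities in Lemmas 7 and 8 gives $\rho$.

For the running time, the algorithm needs at most $s$ columns of $\hat\Gamma$, and each round is dominated by one call to Lemma 1. ∎

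## 5 Conclusion

For most supports of size up to about $\sqrt p$, the relevant variables of a correlated design can be found without knowing the error variances. Beyond that size the task is impossible in general.

Two questions remain. The first is the exact sample complexity when the coefficients have very different sizes: near $s=\sqrt p$, the extra factor lies between $s^{2/3}$ and $s$, up to logarithms. The second is whether the guarantee extends to designs with a few pervasive factors, whose operator norm is of order $p$.

## A Additional details for the proof of support recovery

### A.1 The Residual: Proof of Lemma 9

Let $\Pi_Tf$ be the orthogonal projection of $f_{T^c}$ onto the column space of $\hat\Gamma_{T^c,T}$, in the inner product associated with (2). Extend it by zero on $T$. For $|T|\le s$ and every $f$,

$$\|f\|_T\le\sqrt2\|f\|_{(2s)},\qquad\|\Pi_Tf\|_\infty\le2\|f\|_T,\qquad\|\Pi_Tf\|_2^2\le\frac ps\|f\|_T^2 . \tag{6}$$

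The first bound uses $|J|\le2s$ and $\frac sp\|f\|_2^2\le\|f\|_{(s)}^2$. The other two follow from $\|\Pi_Tf\|_T\le\|f\|_T$, Lemma 1 and (2).

The weights in (2) sum to at most $3s$, and each row of $\Sigma$ has squared norm at most $\Lambda$. Therefore

$$\frac1p\sum_{j=1}^p\|\Sigma e_j\|_T^2\le\frac{3\Lambda s}p. \tag{7}$$

Fix $t$, and write $U=U_t$, $R=R_t$ and $B=2R/\gamma$. By (3), $B\eta\le2\delta R$ and $\varepsilon\tau\le\delta R$. For a set of labels $K$, define

$$T^K=\{\pi_k:k\in K\setminus U\},\qquad a^K=\sum_{k\in K\cap U}b_ke_{\pi_k},\qquad d^K=\sum_{k\in K\setminus U}b_ke_{\pi_k},$$

$$g^K=(\hat A-\Sigma)(a^K+d^K)-(\hat\Gamma-\Gamma)d^K+\hat u,\qquad h^K=\Sigma a^K+g^K .$$

Let $\Omega^K$ be the event that the labels in $K$ have distinct positions. All these objects are independent of $\pi_k$ when $k\notin K$. We omit the superscript for $K=[s]$ and write $-k$ for $K=[s]\setminus\{k\}$.

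Lemma 8 and (B2) give

$$\|g^K\|_{(2s)}\le2\varepsilon\tau\qquad\text{on }\Omega^K. \tag{8}$$

On $\Omega$ we have $\hat c=\hat\Gamma d-Dd+h$. The vector $Dd$ is supported on $T$, and $(\hat\Gamma d)_{T^c}$ is in the range of $\Pi_T$. Hence

$$r=h-\Pi_Th\qquad\text{on }T^c. \tag{9}$$

*Step 1: The undiscovered variables barely affect the instruments.* Condition on $K\cap U$ and on the positions of the labels in $K\setminus U$. This fixes $T^K$. The positions of the labels in $K\cap U$ remain independent, and $\pi_k$ takes each value with conditional probability at most $1/(pq_k)$, where $q_k=\mathbb P(k\in U)$.

By (4), the conditional mean of $b_ke_{\pi_k}$ has Euclidean norm at most $B(pq_k)^{-1/2}$. Splitting the conditional second moment into a squared mean and a sum of variances gives

$$\mathbb E\|\Sigma a^K\|_{T^K}^2\le\frac{2B^2\Lambda^2}p\,\mathbb E\Big(\sum_{k\in K\cap U}q_k^{-1/2}\Big)^2+B^2\,\mathbb E\sum_{k\in K\cap U}\|\Sigma e_{\pi_k}\|_{T^K}^2 .$$

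The events $\{k\in U\}$ are independent, so the first expectation is at most $s+\sum_{k\ne k'}\sqrt{q_kq_{k'}}\le s^2$.

If $k\in U$, then $T^K=T^{K\setminus\{k\}}$, and the latter set is independent of $\pi_k$. By (7),

$$\mathbb E\sum_{k\in K\cap U}\|\Sigma e_{\pi_k}\|_{T^K}^2\le\sum_{k\in K}\mathbb E\|\Sigma e_{\pi_k}\|^2_{T^{K\setminus\{k\}}}\le3\eta^2. \tag{10}$$

Thus $\mathbb E\|\Sigma a^K\|^2_{T^K}\le5B^2\eta^2$. Combining this with (6) and (8),

$$\mathbb E\big[\mathbf 1_{\Omega^K}\|h^K\|_{T^K}^2\big]\le C\delta^2R^2. \tag{11}$$

*Step 2: The bound on $F_t$.* By (9), $r-\Sigma a=g-\Pi_Th$ on $T^c$. So $F_t\le2\varepsilon\tau+2\|h\|_T$ on $\Omega$, and (11) gives the claim for $F_t$.

*Step 3: The bound on $E_t$.* If $k\in U$, then $T=T^{-k}$ and $h=h^{-k}+b_k\hat Ae_{\pi_k}$. On $\Omega$, therefore,

$$r_{\pi_k}-\mu_k=\underbrace{(\Sigma a^{-k})_{\pi_k}}_{n_{1,k}}+\underbrace{g_{\pi_k}}_{n_{2,k}}-\underbrace{(\Pi_{T^{-k}}h^{-k})_{\pi_k}}_{n_{3,k}}-\underbrace{b_k(\Pi_T\hat Ae_{\pi_k})_{\pi_k}}_{n_{4,k}} .$$

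The terms $n_{1,k}$ and $n_{3,k}$ are the $\pi_k$-th entries of vectors independent of $\pi_k$. We replace $\Omega\cap\{k\in U\}$ by the larger event $\Omega^{-k}$ and average over $\pi_k$. Using (4), (6) and (11),

$$\sum_k\mathbb E[\mathbf 1_{\Omega^{-k}}n_{1,k}^2]\le s\cdot\frac{\Lambda^2sB^2}p=B^2\eta^2,$$

$$\sum_k\mathbb E[\mathbf 1_{\Omega^{-k}}n_{3,k}^2]\le\frac1s\sum_k\mathbb E\big[\mathbf 1_{\Omega^{-k}}\|h^{-k}\|^2_{T^{-k}}\big]\le C\delta^2R^2 .$$

By (8), $\sum_{k\in U}n_{2,k}^2\le4\varepsilon^2\tau^2$ on $\Omega$.

Finally, (6) and Lemma 8 give $|n_{4,k}|\le2|b_k|(\|\Sigma e_{\pi_k}\|_T+\sqrt2\varepsilon)$. By (10),

$$\mathbb E\Big[\mathbf 1_\Omega\sum_{k\in U}n_{4,k}^2\Big]\le24B^2\eta^2+16\varepsilon^2\tau^2 .$$

Each of the four contributions is at most $C\delta^2R^2$. ∎

### A.2 Random Positions: Proof of Lemma 7

Fix $\theta>0$ and a row $i$. The variables $V_k=|\Sigma_{i\pi_k}|\mathbf 1\{|\Sigma_{i\pi_k}|\le\theta\}$ are independent and lie in $[0,\theta]$. Their means sum to at most $s\sqrt{\Lambda/p}\le\eta$. Since $e^v\le1+2v$ on $[0,1]$, we have $\mathbb E\exp(\sum_kV_k/\theta)\le e^{2\eta/\theta}$. By Markov's inequality and a union bound, with probability at least $1-pe^{-2L}\ge1-\rho/8$,

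$$\sum_k|\Sigma_{i\pi_k}|\,\mathbf 1\{|\Sigma_{i\pi_k}|\le\theta\}\le2\eta+2\theta L\qquad\text{for all }i. \tag{12}$$

Each row of $\Sigma$ has at most $\Lambda/\theta^2$ entries larger than $\theta$ in magnitude. The probability that some row has such entries at the positions of two different labels is at most $ps^2(\Lambda/(\theta^2p))^2=\eta^2/\theta^4$.

Take $\theta=\gamma^2/(64L)$. For large $C_0$, this probability and the collision probability $s^2/p$ sum to at most $\rho/8$. The right side of (12) is then at most $\gamma^2/16$.

On the resulting event, for every $i$ and $K$, all but one of the numbers $|\Sigma_{i\pi_k}|$, $k\in K$, sum to at most $\gamma^2/16$. Because $|b_k|\le|\mu_k|/\gamma$, these terms contribute at most $\frac\gamma{16}\max_K|\mu_k|$. By (A3), the remaining term contributes at most $(1-\gamma)\max_K|\mu_k|$. ∎

### A.3 Instrument Sets: Proof of Lemma 1

Let $d$ be the rank of $V$. If $d=0$, take $J=\emptyset$. If $V$ has at most $2d$ rows, take them all. Otherwise keep $d$ independent columns.

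Run Gram–Schmidt on the rows, always choosing the row with the largest residual. Express every row in the resulting orthonormal basis, and divide each coordinate by the norm of the corresponding chosen residual. This preserves the column space. All entries now lie in $[-1,1]$, and the $d$ chosen rows form a triangular matrix with unit diagonal.

Extend these rows to a set $J$ of size $2d$. Then $\det(V_J^\top V_J)\ge1$. By Hadamard's inequality, this determinant is at most $(2d)^d$ for every set of $2d$ rows.

Suppose some row $v$ has $v^\top(V_J^\top V_J)^{-1}v>3$. It is not in $J$, and adding it multiplies the determinant by more than $4$. The leverage scores of the $2d+1$ rows sum to $d$, so one of them is below $1/2$. Removing that row multiplies the determinant by more than $1/2$.

Each such exchange at least doubles the determinant and costs $O(pd^2)$ operations. After at most $d\log_2(2d)$ exchanges, every row satisfies $v^\top(V_J^\top V_J)^{-1}v\le3$. Cauchy–Schwarz then gives $\|Vu\|_\infty\le\sqrt3\|V_Ju\|_2$ for all $u$. ∎

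### A.4 Concentration: Proof of Lemma 8

We use Bernstein's inequality in the following standard form. If $\|V\|_{\psi_2}\|W\|_{\psi_2}\le H$, then with probability at least $1-2e^{-u}$,

$$|\hat{\mathbb E}[VW]-\mathbb E[VW]|\le CH\big(\sqrt{u/n}+u/n\big). \tag{13}$$

Choose a $1/4$-net of the unit sphere on each set of $2s$ coordinates. Together these nets have at most $(9p)^{2s}$ points. For all pairs $v,v'$ of net points, apply (13) with $u=CsL$ to

$$\langle z,v\rangle\langle x,v'\rangle,\qquad\langle z,v\rangle\langle z,v'\rangle,\qquad\langle z,v\rangle\xi.$$

By (A1), their means are $v^\top\Sigma v'$, $v^\top\Gamma v'$ and $0$. Take a union bound and use $n\ge sL$. Passing from the nets to the spheres loses at most a factor of two. ∎

## B Analysis of the other estimators

### B.1 Proof of Corollary 3

The case $S=\emptyset$ is trivial. The success event in the proof of Theorem 2 includes the event of Lemma 8, and on it $\hat S=S$. On $S^c$,

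$$\hat c-\hat\Gamma\beta^*=(\hat A-\Sigma)\beta^*-(\hat\Gamma-\Gamma)\beta^*+\hat u.$$

So the objective is at most $2\varepsilon\tau$ at $\beta^*$, and hence also at $\hat\beta$. The vector $v=\hat\beta-\beta^*$ is supported on $S$ and has $\|v\|_2\le2\tau$. Therefore

$$\kappa(S)\|v\|_2\le\|(\Gamma v)_{S^c}\|_{(s)}\le4\varepsilon\tau+\varepsilon\|v\|_2\le6\varepsilon\tau.$$

For the second claim, choose $\phi(j)\ne j$ with $|\Sigma_{\phi(j),j}|\ge\kappa_0$, and put $H_{kk'}=\Sigma_{\phi(\pi_k),\pi_{k'}}$. The off-diagonal part of $H$ has expected squared Frobenius norm at most $s^2\Lambda/(p-1)$. By Markov's inequality, this norm is below $\kappa_0/2$ with the stated probability.

On that event the partners $\phi(\pi_k)$ are distinct from one another and from all the positions. Indeed, a coincidence would create an off-diagonal entry of magnitude at least $\kappa_0$, since $\Sigma_{\phi(j)\phi(j)}\ge\kappa_0$ by (A3). Hence $\kappa(S)\ge\sigma_{\min}(H)\ge\kappa_0/2$. ∎

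The condition $\kappa(S)>0$ is necessary. Consider a Gaussian model with $\Sigma\succ0$, $\operatorname{Var}\xi>0$ and $D_{jj}>0$ on $S$. Suppose that $v\ne0$ is supported on $S$ and $(\Sigma v)_{S^c}=0$.

For small $t$, put $\beta'=\beta^*+tv$. Let $E$ be diagonal, with $E_{jj}=-t(\Sigma v)_j/\beta'_j$ on $S$ and zero elsewhere. Then $(\Sigma+E)\beta'=\Sigma\beta^*$. After a small change to $\operatorname{Var}\xi$, the model $(\Sigma+E,D-E,\beta')$ gives the same covariance for $(z,y)$, and hence the same law.

### B.2 Proof of Theorem 4

Use independent positions as in Section 4. The hypotheses give $\eta\le(m/M)\rho\gamma^4/(C_0L^2)$ and $n\ge(Q\tau/m)^2$. For large $C_0$, the following hold together with the conclusion of Lemma 7, with probability at least $1-\rho$.

1. We have $\|\hat c-\Sigma\beta^*\|_\infty\le\gamma^2m/40$ and $\max_{ij}|\hat\Gamma_{ij}-\Gamma_{ij}|\le\theta/8$. This follows from (13), conditionally on the positions.
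2. In every row $i$, the labels with $|\Sigma_{i\pi_k}|\le\theta$ contribute at most $M(2\eta+2\theta L)\le\gamma^2m/40$ to $|(\Sigma\beta^*)_i|$. This is (12).
3. We have $|\Sigma_{\pi_k\pi_{k'}}|\le\theta/4$ for all $k\ne k'$. This fails with probability at most $16\Lambda s^2/(\theta^2p)$.

Consequently $|\hat c_{\pi_k}-\mu_k|\le\gamma^2m/20$ for every label. Since $|\mu_k|\ge\gamma m$ when $b_k\ne0$, every relevant variable passes the magnitude test. By items 1 and 3, no relevant variable blocks another.

Now let $i\notin S$, and let $K$ be the set of labels with $b_k\ne0$ and $|\Sigma_{i\pi_k}|>\theta$. If $K$ is empty, then $|\hat c_i|\le\gamma^2m/20$ and $i$ is rejected. Otherwise let $k$ maximize $|\mu_k|$ over $K$. Lemma 7 gives

$$|\hat c_i|\le\Big(1-\frac{15\gamma}{16}\Big)|\mu_k|+\frac{\gamma^2m}{20}<|\mu_k|-\frac{\gamma^2m}{20}\le|\hat c_{\pi_k}| .$$

By induction along the scan, $\pi_k$ is accepted before $i$ is examined. It blocks $i$ because $|\hat\Gamma_{i\pi_k}|\ge7\theta/8$. ∎

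## C Lower Bounds

Throughout this appendix, $x$, $w$ and $\xi$ are independent and Gaussian. The law of $(z,y)$ is then determined by $\Gamma$, $\Sigma\beta^*$ and $\operatorname{Var}y$. We bound the error averaged over a random instance, which gives the same bound for some fixed instance.

### C.1 Proof of Theorem 5

Take $\operatorname{Var}\xi=1$. Split the coordinates into independent blocks of three, and let any leftover coordinates be independent, of unit variance and error-free. On each block put

$$\Gamma=\begin{pmatrix}1&1/4&1/4\\1/4&1&0\\1/4&0&1\end{pmatrix},\qquad D=\operatorname{diag}(d,0,0),\qquad d\in\{0,7/24\}.$$

Then $\Sigma\succeq I/3$, and (A3) holds with $\gamma=1/3$. Call a block

- *type A* if $d=0$ and its coefficients are $(1,\frac18,0)$;
- *type B* if $d=\frac7{24}$ and its coefficients are $(\frac32,0,-\frac18)$.

For both types, $\Sigma\beta^*$ equals $(\frac{33}{32},\frac38,\frac14)$ on the block. Exchanging the types of an A block and a B block also preserves $\operatorname{Var}y$. The exchange therefore changes the support without changing the law of $(z,y)$. This proves part 1.

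For part 2, choose $d$ independently and uniformly for each block. Choose the $b_k$ independently and uniformly from $\{1,\frac32,\frac18,-\frac18\}$, without regard to position. All possible pairs $(D,\beta^*)$ are then equally likely.

Write $(a)_j$ for the falling factorial. A given block has type A with probability

$$q=\frac1{32}\cdot\frac{(s)_2(p-s)}{(p)_3}.$$

Two given blocks both have type A with probability

$$\frac1{32^2}\cdot\frac{(s)_4(p-s)_2}{(p)_6}\le q^2(1+C/p).$$

The expected number of A blocks is at least $cs^2/p$. By Chebyshev's inequality, there is no A block with probability at most $Cp/s^2$. The same holds for type B. So both types occur with probability at least $2/3$.

Group together the pairs $(D,\beta^*)$ that differ only by a rearrangement of the types among their A and B blocks. When both types occur, the group has at least two members. These members are equally likely, have distinct supports, and give the same law to the data. Every estimator errs on such a group with conditional probability at least $1/2$. This proves part 2.

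For part 3, use blocks of two with $\Gamma=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. In each block give one uniformly chosen coordinate error variance $1/2$, and give the other no error. Then (A3) holds with $\gamma=0$.

Take $s=1$ and $b_1=1$. With probability $\lfloor p/2\rfloor/p$, the relevant coordinate is a noisy one. In that case $\Sigma\beta^*=(\frac12,\frac12)$ on its block and $\operatorname{Var}y=\frac32$, whichever of the two coordinates it is. The error probability is thus at least $\lfloor p/2\rfloor/(2p)\ge1/5$. ∎

### C.2 Proof of Theorem 6

*Step 1: Two hypotheses.* Fix $W\subset[p]$ of size $\lceil p/s\rceil$. Put $\alpha=c_0(s/p)^{1/6}$ for a small constant $c_0$, and put $\lambda=\alpha\sqrt s/2$. Draw independent uniform signs $\omega_j$ for $j\notin W$, and draw $\operatorname{Var}\xi$ uniformly from $[1,2]$.

Let $\Gamma$ have unit diagonal. For $i\in W$ and $j\notin W$, set

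$$\Sigma_{ii}=1,\qquad\Sigma_{jj}=\frac2{3+\omega_j},\qquad\Sigma_{ij}=\Sigma_{ji}=\frac{g_{ij}}{\sqrt n},\qquad b_{kj}=\frac{3+\omega_j}{2\sqrt s}.$$

All other entries of $\Sigma$ are zero. We choose one of the following with equal probability.

- Under $H_1$, the $g_{ij}$ are independent and uniform on $\{\pm\alpha\}$, and $b_{ki}=\lambda/\sqrt n$ for $i\in W$.
- Under $H_0$, we have $b_{ki}=0$ for $i\in W$. The array $g$ is drawn in the same way, except that one uniformly chosen row $l\in W$ is replaced by $\alpha\omega$.

For large $n$, all these instances meet the requirements of the theorem.

Exactly one position falls in $W$ with probability at least $(1-\frac{p}{s(p-s)})^{s-1}\ge1/3$. Condition on this event, and let $T$ be the set of the other $s-1$ positions. Under $H_1$, let $l$ be the position in $W$. The pair $(T,l)$ has the same law under both hypotheses, and we condition on it as well.

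The support is $T$ under $H_0$ and $T\cup\{l\}$ under $H_1$. It suffices to show that the two laws of the sample are within $2/5$ in total variation, since $\frac13\cdot\frac12\cdot\frac35=\frac1{10}$.

*Step 2: Passing to a Gaussian shift.* Let $N_+$ be the number of $j\in T$ with $\omega_j=1$, and put $v^2=\operatorname{Var}\xi+N_+/s$. At a cost of $\mathbb E|N_+/s-1/2|\le C/\sqrt s$ in total variation, we may take $v^2$ uniform on $[3/2,5/2]$ and independent of $(\omega,g)$. Condition on $v$, and define

$$z_0=\frac1v\Big(y-\frac1{\sqrt s}\sum_{j\in T}z_j\Big),\qquad u_j=\frac{1+\omega_j}{2v\sqrt s}\,\mathbf 1\{j\in T\}.$$

Note that $\|u\|_2\le1$. The covariance of $(z_0,z)$ is $I+\Delta/\sqrt n+O(1/n)$. Up to symmetry, the only nonzero entries of $\Delta$ are

$$\Delta_{ij}=g_{ij},\qquad\Delta_{i0}=\langle g_i,u\rangle+\frac\lambda v\mathbf 1\{H_1\text{ holds and }i=l\}\qquad(i\in W,\ j\notin W).$$

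Consider the experiment in which we observe these entries plus independent $N(0,1)$ noise, and call the observations $Y_{ij}$ and $Y_{i0}$. By a Taylor expansion and the central limit theorem, the finitely many likelihood ratios of the original samples with respect to $N(0,I)^{\otimes n}$ converge jointly in law to those of this experiment.

These ratios and their limits are nonnegative with mean one, so they are uniformly integrable. The total variation distance between the two mixtures therefore converges to the corresponding distance for $Y$. Dominated convergence lets us average over $v$ afterwards.

*Step 3: The entry $Y_{l0}$ is uninformative.* Under $H_0$ we have $\Delta_{l0}=\alpha N_+/(v\sqrt s)$. Under $H_1$ we have $\Delta_{l0}=\lambda/v+\langle g_l,u\rangle$. In both cases $\mathbb E|\Delta_{l0}-\lambda/v|\le C\alpha$. At a cost of $C\alpha$, we may replace $Y_{l0}$ by an independent $N(\lambda/v,1)$ variable and discard it.

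Let $Y'=(Y_{lj})_{j\notin W}$, and let $Y''$ consist of all the other rows. Their marginal laws are the same under both hypotheses, and under $H_1$ they are independent. By Pinsker's inequality, the remaining distance is at most $\sqrt{I(Y';Y'')/2}$, with the mutual information computed under $H_0$.

*Step 4: Bounding the mutual information.* Given $\omega$, the rows of $Y''$ are independent. Compare the law of row $i$ with the law obtained by replacing $Y_{i0}$ by an independent $N(0,1)$ variable. The latter does not depend on $\omega$.

Let $g,g'$ be conditionally independent draws from the posterior of $g_i$ given $(Y_{ij})_{j\notin W}$. Put $a=\langle g,u\rangle$ and $a'=\langle g',u\rangle$. The $\chi^2$ divergence between the two laws is

$$\mathbb Ee^{aa'}-1\le\mathbb E[aa']+\mathbb E[(aa')^2e^{|aa'|}]\le\mathbb E[aa']+\mathbb E[a^4e^{a^2}].$$

The posterior mean of $g_{ij}$ is $\alpha\tanh(\alpha Y_{ij})$, so $\mathbb E[aa']\le2\alpha^4$. The variable $a$ is sub-Gaussian with variance proxy $\alpha^2$, so the last term is at most $C\alpha^4$. Since $\mathrm{KL}\le\chi^2$, summing over the rows gives

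$$I(\omega;Y'')\le C|W|\alpha^4.$$

Next, $Y'$ is obtained by sending each $\omega_j$ through the channel $\omega_j\mapsto\alpha\omega_j+N(0,1)$. An input sign with mean $m$ has KL divergence at least $m^2/2$ from the uniform sign. The divergence between the corresponding outputs is at most $m^2\,\mathbb E\tanh^2(\alpha Y'_j)\le2\alpha^2m^2$. Because the $\omega_j$ are independent and uniform, the chain rule gives

$$I(Y';Y'')\le\sum_jI(Y'_j;Y'',\omega_{<j})\le4\alpha^2\sum_jI(\omega_j;Y'',\omega_{<j})=4\alpha^2I(\omega;Y'')\le Cc_0^6 .$$

The limiting total variation distance is therefore at most $C(s^{-1/2}+c_0+c_0^3)$. This is less than $2/5$ when $s$ is large and $c_0$ is small. ∎
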